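# Root-$T$ Estimation of Inverse-Density-Weighted Averages with Exogenous Regressors: Stationarity of Either Series Replaces Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

One point is observed on each of $T$ random curves, and the time average of their integrals is to be estimated. The $d$-dimensional regressor process is independent of the curves, its inverse conditional density has a moment of order above two, and the curves have Sobolev smoothness above $d/2$. We construct a linear estimator whose mean squared error is $O(1/T)$ whenever *either* the regressors *or* the curves are stationary. Neither law is known, and no mixing or ergodicity is assumed. Under the same conditions the $k$-nearest neighbour estimator can converge at an arbitrarily slow polynomial rate. For contrasts in regressions with additive, stationary, tail-trivial errors, a variant gives asymptotically normal $t$-statistics under arbitrarily long memory. Uniform consistency is impossible if stationarity is dropped, or if independence is weakened to sequential exogeneity.

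*JEL codes:* C14, C22.
*Keywords:* Semiparametric estimation, balancing weights, long memory, design-based inference.

## 1 Introduction

Suppose that at each date there is a curve $G_t$, such as a demand schedule, of which one point is observed:

$$Y_t=G_t(X_t)+e_t\qquad\text{whenever }X_t\in\mathcal X=[0,1]^d. \tag{1.1}$$

Here $e_t$ is idiosyncratic noise, which may be absent. For a known function $\omega$ that vanishes off $\mathcal X$ and has $|\omega|\le1$, this paper studies the estimation of

$$\theta_T=\frac1T\sum_{t=1}^T\int_{\mathcal X}\omega(x)G_t(x)\,dx . \tag{1.2}$$

Average consumer surplus and average treatment contrasts have this form. If the data are stationary, with mean curve $g$, centred noise and regressor density $f$, then $\theta_T$ is the realized counterpart of the inverse-density-weighted expectation

$$\theta_0=\int_{\mathcal X}\omega(x)g(x)\,dx=E\left[\frac{\omega(X)Y}{f(X)}\right].$$

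The two coincide when $G_t=g+\varepsilon_t$ and $\int\omega=0$.

The usual estimators weight $Y_t$ by an estimate of $\omega(X_t)/f(X_t)$. For independent data, Lewbel and Schennach (2007) use spacings. Holzmann and Meister (2024) reach the parametric rate in any dimension when $g$ has smoothness at least $d/2$, with no smoothness of $f$. For time series, Chu and Jacho-Chávez (2012) use $k$-nearest neighbour ($k$-NN) distances under summability conditions on mixing coefficients. They ask for a theory that covers several regressors, lagged regressors, wider classes of dependence and non-stationarity. Azaïs, Delyon and Portier (2018) treat a fixed curve observed along a Markov chain. Recent semiparametric work on observational time series, such as Yu, Chen, Du and Li (2026), also relies on mixing.

Without weak dependence, weighting by the marginal density can fail. If regressors and curves both have large spectral mass near one frequency, they are correlated in the sample even when the two processes are independent. Weighting by the density of $X_t$ *given its past* solves this problem, as in the time series experiments of Bojinov and Shephard (2019), where that density is known. With observational data it is an unknown function of the whole past, and only one path is available.

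We show that this density need not be estimated. The standing conditions are that regressors and curves are independent, that the curves have more than $d/2$ derivatives in mean square, and that the inverse conditional density has a moment of order above two. The results are as follows.

1. A single linear estimator satisfies $E(\hat\theta-\theta_T)^2=O(1/T)$ if either process is stationary (Theorem 2). If the regressors are stationary, the curves may be any deterministic sequence that is bounded in norm. Thus stationarity of an unknown assignment process gives the same rate as a known randomization.
2. For stationary curves with a trivial remote past, a variant is conditionally asymptotically normal. With additive errors its variance can be estimated without a lag window (Theorem 3).
3. Under the same conditions the $k$-NN estimator can be arbitrarily slow on the polynomial scale, and so can the estimator that uses the true $f$ (Proposition 1).
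4. Stationarity cannot be dropped, and independence cannot be replaced by sequential exogeneity. If the conditional density is only known to be at least $1/\kappa_T$, uniform consistency is possible exactly when $\kappa_T\log(e\kappa_T)=o(T)$. With a known density, $\kappa_T=o(T)$ is enough (Theorem 4).

Two lines of earlier work are closest. Robinson and Hidalgo (1997) and Hidalgo and Robinson (2002) obtain root-$T$ estimators of slopes in finite-dimensional linear regressions where regressors and errors are both stationary with long memory. Harris (2020) shows that stationarity of one series suffices to *test* independence by time shifts. We know of no earlier root-$T$ estimator of (1.2) that allows both an unknown regressor law and unrestricted serial dependence.

The method extends minimax balancing (Kallus, 2020; Hirshberg and Wager, 2021), which corresponds to frequency zero in our criterion. Controlling an operator norm of the weights has a panel analogue in Armstrong, Weidner and Zeleneev (2022). The existence proof uses Maurey's sampling argument (Pisier, 1981) at several scales, as Bourgain (2014) and Haviv and Regev (2017) do for subsampled Fourier matrices.

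Section 2 presents the weights and the estimators. Section 3 contains the comparison with $k$-NN and the lower bounds, and Section 4 lists open questions. The proofs are in two appendices.

## 2 Main Results

### 2.1 Basic Notation

Write $X=(X_t)_{t\ge1}$ and $G=(G_t)_{t\ge1}$. The regressors take values in $\mathbb R^d$. Integrals in $x$ are over $\mathcal X$, and functions on $\mathcal X$ are extended by zero. A *block* is a set of consecutive dates. The constants $C,c>0$ may change from line to line.

Let $\phi_1=1,\phi_2,\dots$ list the distinct functions $\cos(\pi j'x)$ and $\sin(\pi j'x)$ on $\mathcal X$, with $j\in\mathbb Z^d$ taken up to sign and ordered by $|j|$. Fix $\beta>d/2$. Let $H$ be the Hilbert space of functions on $\mathcal X$ with norm

$$\|h\|^2=\|h\|_\beta^2=\min\Big\{\sum_kk^{2\beta/d}a_k^2:\ h=\sum_ka_k\phi_k\Big\}.$$

This is the Sobolev space of order $\beta$ on the cube, with an equivalent norm. The dual norm of a real or complex linear functional $V$ is given by $\|V\|_*^2=\sum_kk^{-2\beta/d}|V(\phi_k)|^2$.

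Weights $w_t$ are always zero when $X_t\notin\mathcal X$. Their *imbalance* at date $t$ is the functional

$$V_t(h)=w_th(X_t)-\int\omega h .$$

Their *spectral imbalance* on a block $I$ of length $n$ is

$$D_I(w)=\sup_{\lambda\in\mathbb R}\Big\|\sum_{t\in I}e^{it\lambda}V_t\Big\|_* . \tag{2.1}$$

This is a convex function of $w$, and it depends on the data only through the regressors. Parseval's identity and $\phi_1=1$ give

$$\sum_{t\in I}\|V_t\|_*^2\le D_I(w)^2,\qquad \sum_{t\in I}w_t^2\le2n+2D_I(w)^2. \tag{2.2}$$

### 2.2 Existence of Weights That Balance All Frequencies

The first result concerns the regressors alone.

**Assumption A (Overlap):** There are an integer $m\ge1$ and numbers $p>2$ and $\kappa\ge1$ such that each $X_t$ has a conditional density $f_t$ given $(X_s)_{1\le s\le t-m}$, and

$$E\int_{\mathcal X}f_t(x)^{1-p}\,dx\le\kappa^{p-1}. \tag{2.3}$$

Condition (2.3) bounds the $p$-th moment of the infeasible weight $\mathbb 1(X_t\in\mathcal X)/f_t(X_t)$. It holds if $f_t\ge1/\kappa$ on $\mathcal X$. By Jensen's inequality it may be checked after conditioning on more information. It requires no decay of dependence, and it holds in each of the following cases.

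* $X_t=\xi_t+\eta_t$, where $\xi$ is any uniformly bounded process and $\eta$ is an independent i.i.d. sequence with a positive continuous density.
* $X$ is a scalar, stationary, purely non-deterministic Gaussian process, with any degree of long memory. Choose $m$ so that the $m$-step prediction error variance exceeds $p-1$ times the variance of the predictor.
* $X_t$ consists of $d$ consecutive lags of a scalar series whose one-step conditional density is bounded below on $[0,1]$. Take $m=d$.

Throughout, $\ell=\log(e\kappa)$ and $b_k=\log(ek)$.

**Theorem 1.** *Let Assumption A hold, and let $I$ be a block of length $n$. There is a random variable $Z$, with $EZ^2\le C(p)$, for which the following holds almost surely. For every measurable $\omega$ with $|\omega|\le1$, there are weights such that, for all $k$,*

$$\sup_\lambda\Big|\sum_{t\in I}e^{it\lambda}V_t(\phi_k)\Big|\le Z\,b_k\sqrt{mn\kappa\ell},\qquad \max_{t\in I}|w_t|\le Z\sqrt m\,\kappa\,n^{1/(2p-2)}. \tag{2.4}$$

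*In particular, $E\min_wD_I(w)^2\le C(p,\beta,d)\,mn\kappa\ell$.*

**Remark 1.** When $m=1$, the weights $\omega(X_t)/f_t(X_t)$ make the sum in (2.4) a martingale at each frequency. Its maximum over frequencies, however, is typically of order $\sqrt{n\log n}$, even for i.i.d. data. Theorem 1 finds weights without this logarithm, in the spirit of Spencer (1985).

### 2.3 Root-$T$ Consistency When Either Series Is Stationary

Let $w^I$ be the minimizer of $D_I$ with the smallest Euclidean norm. It exists by (2.2), and it is the same function of $(X_t)_{t\in I}$ for all blocks of a given length.

We average these weights over shifted dyadic partitions, a device borrowed from Coifman and Donoho (1995). Let $L$ be the smallest power of two above $T$. For $0\le s<L$, consider the blocks $s+i2^j+\{1,\dots,2^j\}$ with $i\in\mathbb Z$ and $j\ge0$. The maximal such blocks inside $\{1,\dots,T\}$ form a partition $\Pi_s$. Define

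$$\hat\theta=\frac1L\sum_{s=0}^{L-1}\ \frac1T\sum_{I\in\Pi_s}\sum_{t\in I}w_t^IY_t . \tag{2.5}$$

**Assumption A\*:**

(A\*1) *Exogeneity:* The processes $X$ and $G$ are independent.

(A\*2) *Moments:* The curves are random elements of $H$ with $E\|G_t\|^2\le\sigma^2$. Also, $E[(\sum_tc_te_t)^2\mid X]\le\sigma^2\sum_tc_t^2$ for all finite real sequences $(c_t)$.

(A\*3) *Stationarity:* At least one of $X$ and $G$ is strictly stationary.

The condition on $e_t$ holds for conditionally uncorrelated, centred noise with variance at most $\sigma^2$. Persistent shocks belong in $G_t$, where they may enter non-separably.

For example, take $d=\beta=1$ and the special regressor model $Y_t=\mathbb 1(X_t+A_t+\eta_t>0)$. Suppose that $X$, $A$ and $\eta$ are independent, and that $\eta$ is i.i.d. with a bounded density. Then $G_t(x)=P(\eta_t>-x-A_t\mid A_t)$ is bounded and uniformly Lipschitz. Hence (A\*1) and (A\*2) hold for every process $A$.

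**Theorem 2.** *Under Assumptions A and A\*, for every $T\ge1$,*

$$E(\hat\theta-\theta_T)^2\le C(p,\beta,d)\,\sigma^2\,\frac{m\kappa\log(e\kappa)}{T}.$$

The estimator does not use $m$, $p$, $\kappa$ or $\sigma$, nor which process is stationary.

The reason for the result is that the error $\sum_tV_t(G_t)$ is a cross-correlation at lag zero. Stationarity of either process makes this lag typical of all lags. The mean square over lags is in turn controlled by (2.1).

**Remark 2.** Suppose $G$ is stationary. Then $\theta_T$ is the sample mean that one would use for $\theta_0$ if every curve were observed in full, and

$$\hat\theta-\theta_0=(\theta_T-\theta_0)+O_p(T^{-1/2}).$$

So $\hat\theta$ is root-$T$ consistent for $\theta_0$ whenever that infeasible mean is. If the mean has a limit law at a slower rate, $\hat\theta$ has the same limit law.

**Remark 3.** Suppose (A\*1) and (A\*2) hold, $G$ is stationary and $e_t=0$. Then the single block $I=\{1,\dots,T\}$ suffices. By Lemma 2, the mean squared error of $T^{-1}\sum_tw_t^IY_t$ given $X$ is at most $\sigma^2D_I(w^I)^2/T^2$. Given a bound on $\sigma$, Chebyshev's inequality turns this observable quantity into a finite-sample confidence interval for $\theta_T$.

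**Remark 4.** The proofs of Theorems 1 and 2 use only three facts about the function space: $dx$ is a probability measure on $\mathcal X$, $\phi_1=1$, and $|\phi_k|\le1$. They apply unchanged to other such systems, including systems on finite or unbounded sets. For $\mathcal X=\{0,1\}$, Theorem 2 gives a root-$T$ estimator of the sample average treatment effect for arbitrary bounded potential outcomes $G_t(0),G_t(1)$. The treatment process must be stationary, independent of those outcomes, and satisfy overlap. Its law is otherwise unknown.

### 2.4 Asymptotic Normality

For a limit law, the imbalance at frequency zero and the individual weights must be of smaller order than $\sqrt T$. With $I=\{1,\dots,T\}$, let $\tilde w$ be the minimizer with the smallest norm of

$$D_I(w)+(\log T)\Big\{\Big\|\sum_{t=1}^TV_t\Big\|_*+\max_t|w_t|\Big\}. \tag{2.6}$$

Put $\tilde\theta=T^{-1}\sum_t\tilde w_tY_t$ and $s_T^2=T\operatorname{var}(\tilde\theta-\theta_T\mid X)$.

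A stationary process $(G_t)_{t\in\mathbb Z}$ is *regular* if $\bigcap_t\sigma(G_s:s\le t)$ is trivial. Every stationary causal function of an i.i.d. sequence is regular, however long its memory.

To estimate $s_T^2$ when errors are additive, divide $[-J,J]^d$ into cubes of side $1/J$, where $J=\lceil\log T\rceil$. Let $\hat\varepsilon_t$ be $Y_t$ minus the mean response in the cube containing $X_t$, and zero if there is no such cube. Put $v_t=\tilde w_t-\int\omega$ and

$$\hat s_T^2=\sum_{|j|<T}\hat\gamma_v(j)\,\hat\gamma_{\hat\varepsilon}(j),\qquad \hat\gamma_z(j)=\frac1T\sum_{t=1}^{T-|j|}z_tz_{t+|j|}.$$

This untruncated form is the one studied by Robinson (1998).

**Theorem 3.** *Let Assumptions A, (A\*1) and (A\*2) hold with $e_t=0$, and let $G$ be stationary and regular.*

*(a) Then $s_T=O_p(1)$ and, for each real $z$,*

$$E\big[e^{iz\sqrt T(\tilde\theta-\theta_T)}\mid X\big]-e^{-z^2s_T^2/2}\xrightarrow{p}0 .$$

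*(b) Suppose also that $Y_t=g(X_t)+\varepsilon_t$ at all dates, so that $G_t=g+\varepsilon_t$ on $\mathcal X$, with $E\varepsilon_t=0$. Let $g$ be uniformly continuous on $\mathbb R^d$, and let the laws of the $X_t$ be tight. Then $\hat s_T^2-s_T^2\xrightarrow{p}0$. If in addition $\int\omega=0<\int|\omega|$ and $\operatorname{var}\varepsilon_t>0$, then*

$$\sqrt T(\tilde\theta-\theta_0)/\hat s_T\xrightarrow{d}N(0,1).$$

**Remark 5.** The regressors need not be stationary here. The proof uses a martingale approximation in the manner of Hannan (1973). The bound on (2.1) removes any need for a rate in that approximation. Peligrad and Wu (2010) prove a comparable rate-free theorem for Fourier transforms at almost every frequency.

## 3 Comparisons and Lower Bounds

We first compare the estimators in a simple design. Let $d=1$, with $\omega=1$ on $[0,1/2]$ and $\omega=-1$ on $(1/2,1]$. Let $\varepsilon$ and $\varepsilon'$ be independent Gaussian FARIMA$(0,\delta,0)$ processes with $1/4<\delta<1/2$, and put $\xi_t=\operatorname{sign}\varepsilon_t'$. Given $(\varepsilon,\varepsilon')$, draw the $X_t$ independently with densities $1+\xi_t\omega/2$ on $[0,1]$. Set $Y_t=g(X_t)+\varepsilon_t$ for a smooth $g$.

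The marginal law of $X_t$ is uniform, and $f_t\ge1/2$. Theorems 2 and 3 therefore give root-$T$ estimation and inference for $\theta_0$.

**Proposition 1.** *In this design, let $w_1,\dots,w_T$ be permutation-equivariant functions of $X_1,\dots,X_T$ with $T^{-1}\sum_tE|w_t-\omega(X_t)|\to0$. Then, for large $T$,*

$$E\Big(\frac1T\sum_tw_tY_t-\theta_0\Big)^2\ge c\,T^{4\delta-2}.$$

*This applies to the true marginal density weights. It also applies to the $k$-NN weights $2TR_t\,\omega(X_t)/k_T$, where $R_t$ is the distance from $X_t$ to its $k_T$-th neighbour, $k_T\to\infty$ and $k_T/T\to0$.*

The next theorem concerns all estimators. Let $\mathcal M(\kappa)$ be the class of models in which:

* $\omega=1$, $e_t=0$, and each $G_t$ is identically $1$ or identically $-1$;
* $Y_t=0$ when $X_t\notin\mathcal X$;
* $f_t\ge1/\kappa$ on $\mathcal X$, with $m=1$.

These models satisfy Assumptions A and (A\*2). The minimax risk of a subclass is the infimum over estimators of the largest mean squared error for $\theta_T$.

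**Theorem 4.** *(a) The minimax risk has lower limit at least $1/16$ on each of the following subclasses of $\mathcal M(4)$:*

* *the models in which $X$ and $G$ are independent;*
* *the models in which $(X,G)$ is jointly stationary and ergodic, and $X_t$ is independent of $G_t$ given $(X_s,Y_s)_{-\infty<s<t}$.*

*(b) Consider the models in $\mathcal M(\kappa_T)$ in which $X$ and $G$ are independent and both stationary. Their minimax risk tends to zero if and only if $\kappa_T\log(e\kappa_T)/T\to0$. If the $f_t$ are known, a risk of at most $\kappa_T/T$ is attainable.*

Part (b) shows that the logarithm in Theorem 2 cannot be removed. The order $1/T$ cannot be improved either. If the $G_t$ are i.i.d. fair signs, each observed with probability $1/2$, the unobserved signs alone contribute $1/(2T)$ to the risk.

## 4 Summary and Extensions

Under exogeneity, overlap and smoothness above $d/2$, stationarity of either series is enough to estimate the average integral of a sequence of curves at the parametric rate. The weights solve convex programs, and no density is estimated.

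The conditions do not contain those of Chu and Jacho-Chávez (2012). We require independence of regressors and curves, and smoothness of each curve. No efficiency claim is made.

Several questions remain open:

* The factor $\log(e\kappa)$ is shown to be necessary only at the boundary of consistency.
* Consistent standard errors are obtained only for additive errors.
* No limit law is given for non-stationary curves.

## Appendix A: Main Proofs

The proofs use Lemmas 1–3 and the notation of Appendix B.

### Proof of Theorem 1

**Step 1: The case $m=1$.** Relabel the dates in $I$ as $1,\dots,n$. For $y\ge0$ we have $y^{1-1/p}\le n^{-1/2}+n^{1/(2p-2)}y$. Lemma 1 and homogeneity then give, for all $\alpha$ and all $|\omega|\le1$,

$$\Big|\sum_t\int\omega(x)P_\alpha(t,x)\,dx\Big|\le2Z\sqrt{n\kappa\ell}\,|\alpha|+Z\kappa n^{1/(2p-2)}\sum_t|P_\alpha(t,X_t)| .$$

Apply Lemma 3 with counting measure on $\{t:X_t\in\mathcal X\}$. It yields weights bounded by $Z\kappa n^{1/(2p-2)}$ such that every atom $\psi$ of level $k$ satisfies

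$$\Big|\sum_t\Big\{w_t\psi(t,X_t)-\int\omega(x)\psi(t,x)\,dx\Big\}\Big|\le2Zb_k\sqrt{n\kappa\ell}.$$

This bounds the real and imaginary parts of $F(\lambda)=\sum_te^{it\lambda}V_t(\phi_k)$ on a grid with spacing $\pi/(4n)$. Bernstein's inequality $\|F'\|_\infty\le n\|F\|_\infty$ gives

$$\|F\|_\infty\le(1-\pi/8)^{-1}\max_{\rm grid}|F|.$$

Hence (2.4) holds with $5Z$ in place of $Z$.

**Step 2: General $m$.** Split $I$ into residue classes modulo $m$, of sizes $n_1,\dots,n_m$. Step 1 applies to each class, with the filtration $\sigma(X_s:s\le t)$ taken along that class. It gives variables $Z_1,\dots,Z_m$, where $Z_r=0$ for an empty class. Relabelling an arithmetic progression does not change the supremum over $\lambda$.

Put $Z^2=m^{-1}\sum_rZ_r^2$. Then $\sum_rZ_r\sqrt{n_r}\le Z\sqrt{mn}$ and $\max_rZ_r\le Z\sqrt m$, which proves (2.4). The last claim follows because $\sum_kk^{-2\beta/d}b_k^2<\infty$. ∎

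### Proof of Theorem 2

**Step 1: Decomposition by block length.** Put

$$\mathcal E_I=\sum_{t\in I}V_t^I(G_t)+\sum_{t\in I}w_t^Ie_t,$$

where $V^I$ is the imbalance of $w^I$. Let $\pi_I$ be the fraction of shifts $s$ with $I\in\Pi_s$, and let $\mathcal I_n$ collect the blocks of length $n$ with $\pi_I>0$. Then

$$T(\hat\theta-\theta_T)=\sum_{n=2^j\le T}\ \sum_{I\in\mathcal I_n}\pi_I\mathcal E_I .$$

A block in $\mathcal I_n$ determines $s$ modulo $n$, so $\pi_I\le1/n$. By maximality, its dyadic parent contains $0$ or $T+1$. The block therefore lies among the first $2n-1$ or the last $2n-1$ dates. Thus $\mathcal I_n$ has at most $2n$ members, and their union $U_n$ has at most $4n$ dates.

**Step 2: The curves.** We claim that

$$\sum_{I\in\mathcal I_n}E\Big|\sum_{t\in I}V_t^I(G_t)\Big|^2\le C\sigma^2mn^2\kappa\ell. \tag{A.1}$$

If $G$ is stationary, condition on $X$ and apply Lemma 2(b). Each term is at most $\sigma^2ED_I(w^I)^2$, and Theorem 1 gives (A.1).

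Suppose instead that $X$ is stationary. Let $I_0=\{1,\dots,n\}$ and $I=a+I_0$. The vectors $(V_{a+t}^I)_{t\le n}$ and $(V_t^{I_0})_{t\le n}$ have the same law, and each is independent of $G$. Therefore

$$E\Big|\sum_{t\in I}V_t^I(G_t)\Big|^2=E\Big|\sum_{t=1}^nV_t^{I_0}(G_{t+a})\Big|^2 .$$

Sum over the values of $a$ with $a+I_0\in\mathcal I_n$, and apply Lemma 2(a) to $h_t=G_t\mathbb 1(t\in U_n)$. By independence, the sum is at most $4n\sigma^2ED_{I_0}(w^{I_0})^2$. Theorem 1 again gives (A.1).

**Step 3: Conclusion.** By (A\*2), (2.2) and Theorem 1, we have $E(\sum_{t\in I}w_t^Ie_t)^2\le C\sigma^2mn\kappa\ell$. The Cauchy–Schwarz inequality now gives

$$E\Big(\sum_{I\in\mathcal I_n}\pi_I\mathcal E_I\Big)^2\le\frac2n\sum_{I\in\mathcal I_n}E\mathcal E_I^2\le C\sigma^2mn\kappa\ell .$$

Add the $L^2$ norms over $n=2^j\le T$, using $\sum\sqrt n\le4\sqrt T$. ∎

### Proof of Theorem 3

**Step 1: The minimum of (2.6) is $O_p(\sqrt T)$.** Take $w$ from Theorem 1, and put $R=Z\sqrt{mT\kappa\ell}$ and $\bar V=\sum_tV_t$. Fix $\beta'\in(d/2,\beta)$. By (2.4), $|\bar V(h)|\le CR\|h\|_{\beta'}$.

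We use the Sobolev interpolation inequality $\|h\|_{\beta'}\le C\|h\|^{\beta'/\beta}\|h\|_{L^2}^{1-\beta'/\beta}$ (Adams and Fournier, 2003, Chapters 5 and 7). We also have $\|h\|_{L^2}^2\le\|h\|_\infty\|h\|_{L^1}\le C\|h\|\,\|h\|_{L^1}$. Young's inequality then gives

$$|\bar V(h)|\le CR\big\{\|h\|/\log T+(\log T)^C\|h\|_{L^1}\big\}.$$

By Lemma 3 there is a function $u$, identified with the functional $h\mapsto\int uh$, such that

$$\|u\|_\infty\le CR(\log T)^C,\qquad\|\bar V-u\|_*\le CR/\log T.$$

In particular, $\|u\|_*\le CR$.

Theorem 1 holds for all target functions simultaneously. After rescaling, it therefore supplies weights $w'$ for the target $u/T$. Their imbalances $V_t'$ satisfy

$$\sup_\lambda\Big\|\sum_te^{it\lambda}V_t'\Big\|_*\le CR\|u\|_\infty/T=O_p\big((\log T)^C\big).$$

For the original target $\omega$, the weights $w-w'$ have imbalances $V_t-V_t'-u/T$. Their spectral imbalance is $O_p(\sqrt T)$, and the sum of their imbalances has norm $O_p(\sqrt T/\log T)$. Also $\max_t|w_t-w_t'|=O_p(T^{1/(2p-2)})$, and this exponent is below $1/2$. The claim follows.

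We may now condition on $X$. It suffices to treat an arbitrary sequence of deterministic arrays for which (2.6) is at most $K\sqrt T$, with $K$ fixed.

**Step 2: Approximation.** Since $\sum_tV_t(g)=o(\sqrt T)$, we need only study $T^{-1/2}\sum_tV_t(G_t-g)$.

Let $\mathcal G_t=\sigma(G_s:s\le t)$ and $\eta>0$. Choose a bounded function $F_t=F(G_t)$, with values in a finite-dimensional subspace of $H$, such that $E\|F_t-G_t\|^2\le\eta^2$. By regularity and reverse martingale convergence, there is an integer $q$ for which

$$\zeta_t=F_t-E[F_t\mid\mathcal G_{t-q}]\qquad\text{satisfies}\qquad E\|G_t-g-\zeta_t\|^2\le4\eta^2 .$$

By Lemma 2(b), replacing $G_t-g$ with $\zeta_t$ changes the normalized sum by at most $2K\eta$ in $L^2$. Its standard deviation changes by at most the same amount. It is therefore enough to prove (a) for $\zeta$.

**Step 3: Part (a).** Let $\chi_s$ stack the coordinates of $E[F_{s+j}\mid\mathcal G_s]-E[F_{s+j}\mid\mathcal G_{s-1}]$ for $0\le j<q$. This is a bounded stationary martingale difference sequence, and

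$$T^{-1/2}\sum_tV_t(\zeta_t)=\sum_sc_{Ts}'\chi_s$$

for deterministic vectors $c_{Ts}$. By (2.2) and (2.6), $\sum_s|c_{Ts}|^2=O(1)$ and $\max_s|c_{Ts}|\to0$.

Regularity implies that the covariances between entries of $\chi_s\chi_s'$ and $\chi_r\chi_r'$ tend to zero as $|s-r|\to\infty$. Hence $\sum_s(c_{Ts}'\chi_s)^2$ has variance tending to zero. Its mean is the variance of $\sum_sc_{Ts}'\chi_s$.

A martingale array whose increments vanish uniformly, and whose sum of squares converges in probability to a constant, is asymptotically normal with that variance (McLeish, 1974). Applying this along subsequences on which the variance converges proves (a).

**Step 4: Residuals.** We show that $T^{-1}\sum_t(\hat\varepsilon_t-\varepsilon_t)^2\to_p0$. Dates with $X_t\notin[-J,J]^d$ contribute $o_p(1)$, by tightness and independence. Within a cube, the oscillation of $g$ tends to zero uniformly.

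The autocovariances of $\varepsilon$ tend to zero. The mean of $\varepsilon$ over any $N$ distinct dates therefore has variance tending to zero as $N\to\infty$, uniformly in the choice of dates. There are $o(T)$ cubes, so for each fixed $N$ the cubes with fewer than $N$ observations contain $o(T)$ dates. The claim follows.

**Step 5: The variance estimator.** Write $\mathcal P_z(\lambda)=T^{-1}|\sum_tz_te^{it\lambda}|^2$. Then

$$\hat s_T^2=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal P_v\mathcal P_{\hat\varepsilon},\qquad\mathcal P_v\le K^2 .$$

So $\hat s_T$ is a seminorm in $\hat\varepsilon$, bounded by $K(T^{-1}\sum_t\hat\varepsilon_t^2)^{1/2}$. By Step 4 we may replace $\hat\varepsilon$ with $\varepsilon$. As in Step 2, we may then replace $\varepsilon$ with a bounded scalar approximation $\zeta$, in both $\hat s_T$ and $s_T$.

Put $c_j=\hat\gamma_v(j)$, so that $\sum_jc_j^2\le K^4$ by Parseval's identity. For $\zeta$ we have $s_T^2=\sum_{|j|<q}c_jE\zeta_0\zeta_j$. The ergodic theorem handles the terms of $\hat s_T^2$ with $|j|<q$. The remaining terms sum to

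$$\frac2T\sum_t\zeta_t\sum_{q\le j<t}c_j\zeta_{t-j}.$$

The summand indexed by $t$ has conditional mean zero given $\mathcal G_{t-q}$, and second moment at most $C\sum_jc_j^2$. Summands at distance $q$ or more are thus uncorrelated, and the display is $O_p(T^{-1/2})$. This proves $\hat s_T^2-s_T^2\to_p0$.

**Step 6: Contrasts.** If $\int\omega=0$, then $\theta_T=\theta_0$ and $v=\tilde w$. Choose $h\in H$ with $\int\omega h=1$. Since $T^{-1}\sum_tv_th(X_t)\to1$ and $h$ is bounded, eventually

$$\frac1{2\pi}\int\mathcal P_v=\frac1T\sum_tv_t^2\ge c.$$

A non-degenerate regular process is linearly purely non-deterministic. It therefore has a spectral density $\varphi$ that is positive almost everywhere. For small $\eta$,

$$s_T^2=\int\mathcal P_v\varphi\ge\eta\big(2\pi c-K^2\operatorname{Leb}\{\varphi<\eta\}\big)>0 .$$

The limit of the $t$-statistic now follows from (a) and Step 5. ∎

### Proof of Proposition 1

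By equivariance, $u_t=E[w_t\mid\xi]$ depends on $t$ only through $\xi_t$. Write $u_t=a+a'\xi_t$. We have $E[\omega(X_t)\mid\xi]=\xi_t/2$, and each sign has limiting frequency $1/2$. The condition on the weights therefore gives $a'\to_p1/2$.

Let $\Gamma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_T)$. Conditioning on $X$ and using Jensen's inequality, the mean squared error is at least $T^{-2}E[u'\Gamma u]$.

Let $h_t$ be $1$ on the first $\lfloor T/2\rfloor$ dates, $-1$ on the next $\lfloor T/2\rfloor$, and zero otherwise. Its Fourier transform is bounded by $C\min(T,1/|\lambda|)$ on $[-\pi,\pi]$. The spectral density of $\varepsilon$ is at least $c|\lambda|^{-2\delta}$. The Cauchy–Schwarz inequality in the frequency domain gives

$$\Big(a'\sum_th_t\xi_t\Big)^2=\Big(\sum_th_tu_t\Big)^2\le C\,T^{1-2\delta}\,u'\Gamma u .$$

The sign function has Hermite rank one. The partial sums of $\xi$, divided by $T^{1/2+\delta}$, therefore converge to a fractional Brownian motion (Taqqu, 1975). So $T^{-1/2-\delta}\sum_th_t\xi_t$ has a non-degenerate normal limit, and $E[u'\Gamma u]\ge cT^{4\delta}$.

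It remains to check the condition on the $k$-NN weights. Given $\xi$, counts in intervals are sums of independent indicators. The individual densities are at least $1/2$, and their average tends to one uniformly. Chernoff's bounds then show, uniformly in $t$, that $2TR_t/k_T\to_p1$ and that these variables are uniformly integrable. ∎

### Proof of Theorem 4

In every construction, $X_t$ is uniform on $\mathcal X$ with a stated probability, and is otherwise uniform on a fixed disjoint cube. The variables $Y_t\in\{0,\pm1\}$ are then sufficient.

**Step 1: Part (a).** Fix $a=\pm1$ and a sequence of signs $\xi$. Let all variables be independent, with

$$P(X_t\in\mathcal X)=(2+a\xi_t)/4,\qquad EG_t=\xi_t/2-a/4 .$$

Under a prior of i.i.d. fair signs $\xi_t$, the $Y_t$ are i.i.d. with $P(Y_t\ne0)=1/2$ and $EY_t=0$. This law is the same for both values of $a$, while $\theta_T\to-a/4$ in $L^2$. The bound $1/16$ follows.

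For the second subclass, let $\xi$ repeat a pattern of length $T$ with a uniform random phase. For each pattern, $(X,G)$ is stationary and ergodic. The infinite past of $X$ determines $\xi$, by the law of large numbers along residue classes. Hence the required conditional independence holds. A uniform prior on patterns reproduces the preceding experiment.

**Step 2: Upper bounds in part (b).** Sufficiency follows from Theorem 2. If the $f_t$ are known, use $T^{-1}\sum_tY_t/f_t(X_t)$. Given $G$, its error is an average of martingale differences with variances at most $\kappa_T$.

**Step 3: A prior for part (b).** Suppose that $T\le A\kappa_T\log(e\kappa_T)$ along a subsequence, for some $A\ge1$. Then $r=A\log(eT)/T$ is at least $1/\kappa_T$.

Fix a small $a\in(0,1/2]$, a frequency $\lambda$, and $\mu=\pm a^2/4$. Let $\Phi$ and $\Psi$ be independent uniform phases. Given the phases, let all variables be independent, with

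$$P(X_t\in\mathcal X)=2r\{1+a\cos(\lambda t+\Phi)\},\qquad EG_t=\mu+a\cos(\lambda t+\Psi).$$

For large $T$, each pair $(\lambda,\mu)$ defines a model in the class. Give $\lambda$ the uniform prior on $[0,2\pi)$. Then $\theta_T\to_p\mu$.

**Step 4: The two values of $\mu$ cannot be separated.** Fix the phases and put $\nu=\mu+(a^2/2)\cos(\Phi-\Psi)$. Let $Q_\nu$ give mass $r(1\pm\nu)$ to $\pm1$ and mass $1-2r$ to $0$. Multiplying out the probabilities shows that

$$P(Y_t=y)=Q_\nu(y)+d_t^\lambda(y).$$

Here $d_t^\lambda(y)$ is a combination of $e^{\pm i\lambda t}$ and $e^{\pm2i\lambda t}$, with coefficients of modulus at most $Cra$.

Let $\lambda'$ be an independent copy of $\lambda$. Let $\Delta$ be the smallest distance from $j\lambda+j'\lambda'$ to $2\pi\mathbb Z$, over $j,j'\in\{\pm1,\pm2\}$. Then $P(\Delta<T^{-1/2})\le CT^{-1/2}$. The $\chi^2$ divergence of the mixture over $\lambda$ from $Q_\nu^{\otimes T}$ satisfies

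$$\begin{aligned}1+\chi^2&=E\prod_t\Big\{1+\sum_y\frac{d_t^\lambda(y)d_t^{\lambda'}(y)}{Q_\nu(y)}\Big\}\le E\exp\{Cra^2\min(T,1/\Delta)\}\\&\le e^{Cr\sqrt T}+CT^{-1/2}(eT)^{CAa^2}.\end{aligned}$$

If $CAa^2<1/2$, the right side tends to one, uniformly in the phases.

For each $\mu$, the law of the data is therefore within $o(1)$ in total variation of a mixture of $Q_\nu^{\otimes T}$. In this mixture $\nu=(a^2/2)\{\pm1/2+\cos(\Phi-\Psi)\}$. The two laws of $\nu$ overlap and do not depend on $T$. Hence no test of $\mu=a^2/4$ against $\mu=-a^2/4$ is consistent. Since $\theta_T\to_p\mu$, the minimax risk cannot tend to zero. ∎

## Appendix B: Auxiliary Results

Fix $n$. An *atom of level $k$* is one of the $32n$ functions

$$\psi(t,x)=\pm\cos(\lambda t)\phi_k(x)\quad\text{or}\quad\pm\sin(\lambda t)\phi_k(x),\qquad\lambda\in\{\pi j/(4n):0\le j<8n\},$$

on $\Omega_n=\{1,\dots,n\}\times\mathcal X$. Its *cost* is $b(\psi)=b_k$. For a finitely supported real array $\alpha$, put

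$$P_\alpha=\sum_\psi\alpha_\psi\psi,\qquad|\alpha|=\sum_\psi|\alpha_\psi|b(\psi).$$

The first lemma says that such a function cannot be small on the sample unless it is small on average over $\Omega_n$.

**Lemma 1.** *Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_t)$, with conditional densities $f_t$ given $\mathcal F_{t-1}$ that satisfy (2.3). There is a random variable $Z$, with $EZ^2\le C(p)$, such that almost surely, for all $\alpha$ with $|\alpha|\le1$,*

$$\frac1n\sum_t\int|P_\alpha(t,x)|\,dx\le Z\Big\{\sqrt{\kappa\ell/n}+\Delta^{1-1/p}\Big\},\qquad\Delta=\frac\kappa n\sum_t|P_\alpha(t,X_t)| .$$

**Proof.** Put $\rho=1-1/p>1/2$ and $n_*=n/(\kappa\ell)$. Since $|P_\alpha|\le1$, the case $n_*<1$ is trivial. Assume $n_*\ge1$.

*Step 1: Three measures.* For $B\subset\Omega_n$ with sections $B_t$, define

$$|B|=\frac1n\sum_t\operatorname{Leb}(B_t),\qquad A(B)=\sum_t\int_{B_t}\min(f_t,1/\kappa),$$

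$$N(B)=\sum_t\mathbb 1(X_t\in B_t)\min\Big\{1,\frac1{\kappa f_t(X_t)}\Big\}.$$

Let $S=n^{-1}\sum_t\int\max\{1,(\kappa f_t)^{1-p}\}$. Then $S\ge1$ and $ES\le2$. Hölder's inequality gives, for every $B$,

$$|B|\le S^{1/p}\{\kappa A(B)/n\}^\rho. \tag{B.1}$$

For deterministic $B$, the terms of $N(B)$ lie in $[0,1]$, and their conditional means are the terms of $A(B)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives

$$E\exp\{A(B)/2-N(B)\}\le1. \tag{B.2}$$

Similarly, $e^y\le1+2y$ on $[0,1]$ gives $Ee^{N(\Omega_n)}\le e^{2n/\kappa}$. Put $W=\kappa N(\Omega_n)/n$. Because $\kappa\le n$, Jensen's inequality yields $Ee^W\le e^2$.

*Step 2: Finite approximating classes.* Let $2^J\le n_*<2^{J+1}$. For $0\le j\le J$, put

$$M_j=2^j,\qquad r_j=n_*/M_j,\qquad\tau_j=\{2\log(er_j)/M_j\}^{1/2}.$$

Then $\tau_0>1$ and $\sqrt2\le\tau_{j-1}/\tau_j\le2$.

Let $\mathcal Q_j$ consist of the functions $M_j^{-1}(\psi_1+\dots+\psi_i)$ with $0\le i\le M_j$, where atoms may repeat and their total cost is at most $4M_j$.

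To count $\mathcal Q_j$, give an atom of level $k$ the mass $zk^{-2}$, where $z=M_j/(64n)$. Give a multiset of atoms the product of the masses of its members. All finite multisets together have mass

$$\prod_k(1-zk^{-2})^{-32n}\le e^{2M_j}.$$

Each multiset allowed in $\mathcal Q_j$ has mass at least $z^{M_j}e^{-8M_j}$. Since $n/M_j=\kappa\ell r_j$, it follows that

$$\log\#\mathcal Q_j+M_j\le M_j\{\log(64\kappa\ell r_j)+11\}\le h_j,\qquad\text{where }h_j=16M_j\ell\log(er_j).$$

Let $\Xi$ be the positive part of the maximum of $A(B)/2-N(B)-h_j$, taken over $j\le J$ and the sets $B=\{|Q|>2\tau_j\}$ with $Q\in\mathcal Q_j$. By (B.2) and a union bound,

$$P(\Xi>x)\le e^{-x}\sum_je^{-M_j}\le e^{-x}.$$

*Step 3: Level sets.* Fix the sample, and fix $P=P_\alpha$ with $|\alpha|\le1$. The atoms come in opposite pairs, so we may assume $\alpha\ge0$.

Draw $M_j$ independent functions, each equal to $\psi$ with probability $\alpha_\psi$ and equal to zero otherwise. Let $Q$ be their average. Then $Q$ has mean $P$, and the expected total cost is at most $M_j$. By Hoeffding's inequality, each point of $\Omega_n$ belongs to $F=\{|Q-P|>\tau_j\}$ with probability at most $2/(er_j)$.

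Three applications of Markov's inequality, each with failure probability at most $1/4$, give a realization with

$$Q\in\mathcal Q_j,\qquad|F|\le3/r_j,\qquad\kappa N(F)/n\le3W/r_j .$$

The set $B=\{|Q|>2\tau_j\}$ is contained in $F\cup\{|P|>\tau_j\}$. Hence $\kappa N(B)/n\le3W/r_j+\Delta/\tau_j$. The definition of $\Xi$ and the bound $\kappa/n\le1/r_j$ now give

$$\frac\kappa nA(B)\le\frac{6W+32\log(er_j)+2\Xi}{r_j}+\frac{2\Delta}{\tau_j}.$$

Also $\{|P|>3\tau_j\}\subset F\cup B$. Put $Z_0=CS^{1/p}(1+W+\Xi)$. By (B.1),

$$\big|\{|P|>3\tau_j\}\big|\le Z_0\Big\{\Big(\frac{\log(er_j)}{r_j}\Big)^\rho+\Big(\frac\Delta{\tau_j}\Big)^\rho\Big\}. \tag{B.3}$$

The variable $Z_0$ does not depend on $\alpha$ or $j$. Since $p>2$, Hölder's inequality and the exponential tails of $W$ and $\Xi$ give $EZ_0^2\le C(p)$.

*Step 4: Summation.* Since $|P|\le1<3\tau_0$, we have pointwise

$$|P|\le3\tau_J+6\sum_{j:\,\tau_j<1}\tau_j\,\mathbb 1(|P|>3\tau_j).$$

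Note that $\tau_j=\{2r_j\log(er_j)/n_*\}^{1/2}$ and $1\le r_J<2$. Integrating and using (B.3), the mean of $|P|$ over $\Omega_n$ is at most

$$\frac C{\sqrt{n_*}}+\frac{CZ_0}{\sqrt{n_*}}\sum_jr_j^{1/2-\rho}\{\log(er_j)\}^{1/2+\rho}+CZ_0\Delta^\rho\sum_{j:\,\tau_j<1}\tau_j^{1-\rho}.$$

The $r_j$ are at least one and geometrically spaced, and $\rho>1/2$. So the first sum is at most $C(p)$. The $\tau_j$ decrease geometrically and $\rho<1$, so the second sum is at most $C(p)$ as well. ∎

Part (b) of the next lemma is an instance of the transference principle of Calderón (1968).

**Lemma 2.** *Let $(V_t)_{t\in I}$ be deterministic functionals on a block of length $n$, with spectral imbalance $D$.*

*(a) For every finitely supported sequence $(h_t)$ in $H$,*

$$\sum_{a\in\mathbb Z}\Big|\sum_{t\in I}V_t(h_{t+a})\Big|^2\le D^2\sum_t\|h_t\|^2 .$$

*(b) For every stationary $H$-valued process $G$, $E|\sum_{t\in I}V_t(G_t)|^2\le D^2E\|G_1\|^2$.*

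**Proof.** Write $h_t=\sum_kh_{tk}\phi_k$ with coefficients that attain the norm. The sequence indexed by $a$ has Fourier transform

$$\sum_k\Big(\sum_{t\in I}e^{it\lambda}V_t(\phi_k)\Big)\Big(\sum_se^{-is\lambda}h_{sk}\Big).$$

By the Cauchy–Schwarz inequality, its squared modulus is at most $D^2\sum_kk^{2\beta/d}|\sum_se^{-is\lambda}h_{sk}|^2$. Integrating over $\lambda$ proves (a).

For (b), apply (a) to $G$ restricted to the dates $I+\{0,\dots,N\}$, and keep only the terms $a=0,\dots,N$. Taking expectations gives

$$(N+1)\,E\Big|\sum_{t\in I}V_t(G_t)\Big|^2\le(N+n)D^2E\|G_1\|^2 .$$

Now let $N\to\infty$. ∎

**Lemma 3.** *Let $F$ be a linear functional and $q$ a seminorm on a real vector space. Let $U$ be a linear map from that space into $L^1(\mu)$, where $\mu$ is a finite measure. Suppose that $|F(h)|\le q(h)+B\|Uh\|_{L^1(\mu)}$ for all $h$. Then there is a function $u$, with $\|u\|_\infty\le B$, such that $|F(h)-\int u\,Uh\,d\mu|\le q(h)$ for all $h$.*

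**Proof.** By the Hahn–Banach theorem, the functional $(h,Uh)\mapsto F(h)$ extends from the graph of $U$ to all pairs $(h,y)$, and remains dominated by $q(h)+B\|y\|_{L^1(\mu)}$. On pairs $(0,y)$ the extension equals $\int uy\,d\mu$ for some $u$ with $\|u\|_\infty\le B$. Its value at $(h,0)$ is then $F(h)-\int u\,Uh\,d\mu$, and this is at most $q(h)$ in absolute value. ∎
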